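# Chiral symplectic statistics in two-color lattice QCD and their relation to the chiral condensate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest Dirac eigenvalues of SU(2) lattice gauge theory with the Wilson action and $n\ge1$ dynamical staggered fields, on tori of dimension $d\ge3$, at any fixed coupling $\beta\ge0$ and with quark masses of order $1/V$. In two situations we prove that they converge to the massive chiral Gaussian symplectic ensemble, with the scale given by the thermodynamic chiral condensate (if the condensate vanishes, they leave the scale $1/V$). The first assumes that one chirally invariant meson correlator is continuous at zero mass. The second needs no such assumption, but adds arbitrarily weak, randomly chosen four-fermion couplings of unbounded range; convergence is then in probability over the couplings. For the standard action without the assumption, every subsequential limit is a mixture of these ensembles over scales between zero and the condensate. For $d=4$, $n=1$, $\beta=0$ the scale zero is excluded, so the massless eigenvalue ratios converge to the random matrix law.

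## 1 Introduction

Chiral random matrix theory (RMT) is the standard description of the smallest Dirac eigenvalues in a gauge theory with broken chiral symmetry. The conjecture behind it [2,3] has two parts:

1. The low eigenvalues scale as $1/(\Sigma V)$, where $\Sigma$ is the chiral condensate of the infinite system.
2. After this unfolding, their joint law is that of a chiral Gaussian ensemble.

Fuji, Kanamori and Nishigaki [1] computed the individual eigenvalue distributions of the massive chiral Gaussian symplectic ensemble (GSE) and fitted them to SU(2) staggered spectra. Such a fit relies on part 2 for its shape and on part 1 for the meaning of the fitted number.

The evidence comes from simulations [4], effective field theory [5] and universality within matrix models [6]. A recent review still presents the correspondence as a hypothesis [7]. Rigorous results for lattice fermions, beginning with Salmhofer and Seiler [8] (see also [9]), concern long-range order and do not determine eigenvalue distributions.

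The purpose of this paper is to derive both parts for two-color QCD at fixed lattice spacing, in dimension $d\ge3$. We obtain part 2 at every coupling, along subsequences and up to a random scale that may be zero. We then show that this scale is deterministic and equals the slope of the infinite-volume free energy at zero mass. This second step cannot be expected at a first-order transition. We prove it under a continuity assumption, and without that assumption for weak random four-fermion perturbations of the action.

The main device is a rotation of two links that leaves a pseudofermion field unchanged. It forces the low eigenvectors to be locally Gaussian. Several other ingredients are borrowed.

- The passage from Gaussian eigenvectors to loop equations follows the scheme of He, Huang and Wang for regular graphs [10].
- Bourgade and Huang [11] showed that loop equations characterize bulk and soft-edge statistics. At the hard edge we use conditional laws, in the spirit of [15].
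- The a priori bounds adapt reflection positivity [8,12–14].
- The upper bound on the scale is an inequality of Griffiths type [16], and averaging over small couplings is familiar from spin glasses [17].

Sect. 2 states the results and constructs the microscopic limit. Sect. 3 treats the eigenvectors, Sect. 4 the eigenvalues, and Sect. 5 the condensate. Sect. 6 concludes. Three longer arguments are placed in the Appendices.

## 2 The staggered Dirac operator and its microscopic limit

### 2.1 Lattice theory and random matrix ensemble

Fix $d\ge3$, $n\ge1$ and $\beta\ge0$. The lattice is $(\mathbb Z/L\mathbb Z)^d$ with $L$ even, $V=L^d$ and $N=V/2$. Even sites are denoted by $x$, odd sites by $y$, and arbitrary sites by $z$. We identify SU(2) with the unit quaternions and set
$$D=\begin{pmatrix}0&W\\-W^\dagger&0\end{pmatrix},\qquad W_{xy}=w_{xy}+\Xi_{xy}.$$
Here $w_{xy}=\pm U_{xy}$ on links, with the staggered signs, and $w_{xy}=0$ otherwise.

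The **standard action** has $\Xi=0$. More generally, the $\Xi_{xy}$ are independent isotropic quaternion Gaussians with variance
$$J(y-x)=\sum_{k\ge1}g_kJ_k(y-x),\qquad 0\le g_k\le a_k .$$
The numbers $a_k>0$ are fixed and satisfy $\sum_k(a_kk^d)^{1/2}<\infty$. The function $J_k$ is the periodization of $c_ke^{-|z|_1/k}$, normalized to sum to one over the odd sites. Integrating out $\Xi$ gives a gauge-invariant, chirally symmetric four-fermion term.

The partition function is
$$Z_L(m_1,\dots,m_n)=\int dU\,d\mathbb P(\Xi)\;e^{\beta\sum_p\operatorname{Re}U_p}\prod_{f=1}^n\det(D+m_f).$$
Determinants are complex determinants. Thus $\det(D+m)=\prod_j(\lambda_j^2+m^2)^2$, where $\lambda_1\le\dots\le\lambda_N$ are the singular values of $W$, with Kramers pairs counted once. We put $\zeta_j=N\lambda_j$.

For a common mass $m$ we write $Z_L(m)$, $\mathbb P_m$ and $\mathbb E_m$. The **thermodynamic condensate** is
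$$\Sigma_*=\lim_{m\downarrow0}\lim_{L\to\infty}\frac{f_L(m)}{nm},\qquad f_L(m)=\frac1V\log\frac{Z_L(m)}{Z_L(0)} .\tag{2.1}$$
The limits exist by Sect. 2.3. With $G=(D+m)^{-1}$, the chirally invariant meson correlator is
$$C_{L,m}(y)=\mathbb E_m\big[G(0,0)G(y,y)+(n+\tfrac12)|G(y,0)|^2\big].$$

On the RMT side, consider the density proportional to
$$\prod_{j=1}^N r_j^3\,e^{-r_j^2/2N}\prod_{f=1}^n(r_j^2+\mu_f^2)^2\prod_{i<j}|r_i^2-r_j^2|^4,\qquad 0<r_1<\dots<r_N .\tag{2.2}$$
Let $\mathsf P_\mu$ be its limit law as $N\to\infty$ [18], and put $\mathsf Z(\mu)=\mathsf E_0\prod_{j,f}(1+\mu_f^2/r_j^2)^2$. This is the chiral GSE of [1] with $\nu=0$ and $N_F=2n$.

### 2.2 Main results

Let $m_f=K_f/N$ with fixed $K_f\ge0$. Sequences converge in law in $[0,\infty]^{\mathbb N}$, and $r/0=\infty$.

**Theorem 1.** (a) Fix $g$, possibly zero, and assume that
$$\limsup_{m\downarrow0}\limsup_{L\to\infty}\,\big(C_{L,m}(y)-C_{L,0}(y)\big)\le0\quad\text{for every odd }y.\tag{H}$$
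Put $\mu_f=\Sigma_*K_f$. Then, as $L\to\infty$, $(\zeta_j)$ converges in law to $(r_j/\Sigma_*)$ with $r\sim\mathsf P_\mu$, and $Z_L(m_1,\dots,m_n)/Z_L(0)\to\mathsf Z(\mu)$.

(b) Let the $g_k$ be independent and uniform on $[0,a_k]$. Then these conclusions hold without (H), with $\Sigma_*=\Sigma_*(g)$, in probability with respect to $g$.

**Theorem 2.** Fix $g$, possibly zero. Every sequence $L\to\infty$ has a subsequence, and a probability measure $\varpi$ on $[0,\Sigma_*]$, with the following property for all $K=(K_f)$. The ratio of partition functions converges to $\int\mathsf Z(\Sigma K)\,\varpi(d\Sigma)$, and $(\zeta_j)$ converges in law to $(r_j/\Sigma)$. Here $\Sigma$ has law proportional to $\mathsf Z(\Sigma K)\varpi(d\Sigma)$, and $r\sim\mathsf P_{\Sigma K}$ given $\Sigma$.

**Theorem 3.** Let $d=4$, $n=1$ and $\beta=0$, and let $\sum_k(g_kk^d)^{1/2}$ be zero or sufficiently small. Then every such $\varpi$ satisfies $\varpi(\{0\})=0$. Hence $\Sigma_*>0$, and at zero mass $(\lambda_j/\lambda_1)_j$ converges in law to $(r_j/r_1)_j$ along all even $L$.

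### 2.3 A priori estimates

Let $Wv_j=\lambda_ju_j$ and $W^\dagger u_j=\lambda_jv_j$, with the modes orthonormal for the norm $\|F\|^2=N^{-1}\sum|F|^2$. Put
$$G_K=(D+K/N)^{-1},\quad X=W^{-1},\quad p_j=\frac{K}{\zeta_j^2+K^2},\quad s(K)=\sum_jp_j,\quad h_K(\zeta)=\frac{\zeta}{\zeta^2+K^2}.$$
Then $X(y,x)=G_0(y,x)$, and
$$G_K(x,x')=\sum_jp_ju_j(x)\bar u_j(x'),\qquad G_K(y,x)=\sum_jh_K(\zeta_j)v_j(y)\bar u_j(x),$$
$$\sum_{z'}|G_K(z,z')|^2=\frac NK\,G_K(z,z).\tag{2.3}$$
Every statement below has a mirror version with the two sublattices exchanged. Constants $C$ do not depend on $L$.

**Lemma 4.** Under $\mathbb P_m$, the conditional density of $k$ links given all other variables is at most $C^k$. For a link $(x,y)$, uniformly in $K\ge0$,
$$\mathbb E_m\big(G_K(x,x)G_K(y,y)+|G_K(y,x)|^2\big)^{5/4}\le C.\tag{2.4}$$
If $g\ne0$, the conditional density of $\Xi_{xy}$ is at most $C$ times the Gaussian density of variance $2J(y-x)$. In that case (2.4) holds for every pair, with $C$ depending on $y-x$.

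*Proof.* The determinant is a nonnegative polynomial of bounded degree in each entry. Equivalence of norms on such polynomials gives the density bounds. By the Schur complement formula, the block of $G_K$ on $\{x,y\}$ is the inverse of
$$\begin{pmatrix}a&b+w_{xy}\\-\overline{(b+w_{xy})}&c\end{pmatrix},$$
where $a,c\ge0$ and $b$ do not depend on $w_{xy}$. The bracket in (2.4) equals $(ac+|b+w_{xy}|^2)^{-1}$, and $\sup_b\int_{S^3}|b+w|^{-5/2}dw<\infty$. The same argument applies to $\Xi_{xy}$. ∎

For real $q$ with zero sum, put $\|q\|_{-1}^2=(q,(-\Delta)^{-1}q)$. The next lemma is proved in Appendix A.

**Lemma 5.** The following hold uniformly in $g$ and $0\le m\le1$, with $G=(D+m)^{-1}$.

(a) We have $f_L(1)\le C$ and $C_{L,m}(y)\le C$. If the mass is $m$ on a set $T$ and zero elsewhere, the partition function is at most $Z_L(0)e^{|T|f_L(m)}$.

(b) We have $\mathbb E_m\sum_{z,z'}q_zq_{z'}|G(z,z')|^2\le C\|q\|_{-1}^2$. If $q$ is supported on one sublattice, then also $\mathbb E_m(\sum_zq_zG(z,z))^2\le C\|q\|_{-1}^2$.

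With site-dependent real masses, $\det(D+m)$ is the square of a Moore determinant, which is affine in each mass. Take $T$ to be a Bernoulli set of density $p$ in (a). Jensen's inequality gives
$$f_L(pm)\le p\,(e^{f_L(m)}-1),\qquad 0\le p\le1.\tag{2.5}$$
In particular $0\le f_L(m)\le Cm$. Hence, for $K\le N$,
$$\mathbb E_0R_K\le e^{CK},\qquad R_K=\prod_j(1+K^2/\zeta_j^2)^{2n}.\tag{2.6}$$
It follows that, for $1\le K\le N$,
$$\mathbb E_0\,s(K)^2\le C,\qquad \mathbb E_0\sum_{\zeta_j>K}\zeta_j^{-2}\le \frac CK,\qquad \mathbb E_0\Big(\sum_j\zeta_j^{-2}\Big)^2\le C.\tag{2.7}$$

The heat equation for $\Xi_{xy}$, applied to $(ac+|b+\Xi_{xy}|^2)^{2n}$, gives
$$\partial_{g_k}V^{-1}\log Z_L(m)=n\sum_yJ_k(y)\,C_{L,m}(y).\tag{2.8}$$

For $m>0$ we have $|G|\le1/m$. Removing a link therefore changes $\log Z_L(m)$ by $O_m(1)$. By the computation behind (2.8), removing $\Xi_{xy}$ changes it by $O_m(J(y-x))$. Cutting the torus into boxes shows that $V^{-1}\log Z_L(m)$ converges, and $f_L(m)\le Cm$ extends this to $m=0$. The outer limit in (2.1) then exists by (2.5).

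Finally, let $q$ be a probability distribution on the even sites. Apply (b) to $q-1/N$ at mass $K/N$:
$$\mathbb E_{K/N}\sum_{j,k}p_jp_k\Big|\sum_xq_x\bar u_j(x)u_k(x)-\delta_{jk}\Big|^2\le C\|q-1/N\|_{-1}^2.\tag{2.9}$$
Because $d\ge3$, the right side is bounded. It tends to zero when $L\to\infty$ and then $\sum q_x^2\to0$. For fixed $K$, (2.9) also holds under $\mathbb P_0$, since $\mathbb P_0\le e^{CK}\mathbb P_{K/N}$.

### 2.4 The limiting state

Until Sect. 4.3 the sea quarks are massless. Let $\nu_L$ be the empirical law, under even translations, of the fields $(w,u_j,v_j)$. Along a subsequence, $(\zeta,\nu_L)$ converges in law to a **state** $(\zeta,\nu)$. Here $\zeta_j\in(0,\infty]$, and $\nu$ is a random stationary law on fields over $\mathbb Z^d$. We write $\langle\cdot\rangle$ for the $\nu$-average.

The views from independent uniform sites converge to independent samples from $\nu$. When further tight fields or variables are needed, we record them as well and pass to a further subsequence. Modes with $\zeta_j=\infty$ are discarded.

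By (2.9), the remaining modes lie in $L^4(\nu)$ and are orthonormal. Let $H_e$ and $H_o$ be the closed right-quaternionic spans of the $u_j$ and of the $v_j$, and let $\Pi$ be the projection onto $H_o$. Again by (2.9), for $v,v'\in H_o$,
$$\text{the box averages of }\bar vv'\text{ converge in }L^1(\nu)\text{ to }\langle\bar vv'\rangle.\tag{2.10}$$

The tail bound in (2.7) lets mode sums pass to the limit. This applies to $s(K)$, to $G_K$ within one sublattice, and to $X$ between independently sampled sites. The **double limit** means $L\to\infty$ followed by $K\to\infty$, in probability.

## 3 Distribution of the low-lying eigenvectors

### 3.1 Non-vanishing of the modes and of the local density

**Lemma 6.** On $\{\zeta_1<\infty\}$, almost surely $X(y,x')\ne0$ for independently sampled $y$ and $x'$. In particular, at almost every site some mode is nonzero.

*Proof.* We show that the column $v=X(\cdot,x')\in H_o$ is either the zero element or nonzero almost everywhere. This suffices. Indeed, the second case occurs for a positive measure of $x'$, so some $v_j$ is nonzero at almost every $y$. The mirror statement then excludes the first case.

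*Case $g=0$.* Every $v\in H_o$ solves $Wv=0$ on $\mathbb Z^d$. Almost surely, each finite square submatrix of $W$ whose graph has a perfect matching is invertible. This is because its determinant is analytic in the links, is not identically zero on complex phases, and the links have a density.

Let $\mathcal S$ be the support of $v$. Let $A$ be the set of even sites in a box of radius $R$ that have a neighbor in $\mathcal S$, and let $B$ be the set of those neighbors. Take a minimum vertex cover $A'\cup B'$ of the graph between $A$ and $B$. By König's theorem, $B'$ is matched into $A\setminus A'$, and $A'$ into $B\setminus B'$.

The equations at $A\setminus A'$ involve only $v|_{B'}$, so they force $v|_{B'}=0$. Thus $B'=\emptyset$, $A'=A$ and $|A|\le|B|$. Counting edges shows that only $O(R^{d-1})$ sites of $A$ have a neighbor outside $\mathcal S$. By stationarity there are none. So $\mathcal S$ is empty or contains every odd site, and (2.10) excludes the former when $v\neq0$.

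*Case $g\ne0$.* Resample $\Xi_{x_1y_1}$ from its conditional law, with increment $\delta$. Then $v(y)$ becomes
$$v(y)-X(y,x_1)\,\delta\,(1+X(y_1,x_1)\delta)^{-1}v(y_1).\tag{3.1}$$
The event $X(y,x_1)v(y_1)\ne0$ is almost surely unchanged, and on it (3.1) has no atom. Hence $v(y)\neq0$ almost surely on this event.

A suitable $y_1$ exists by (2.10). A suitable $x_1$ exists because $\sum_xX(y,x)W_{xy}=1$. The tails of this sum are uniformly small by Lemmas 4 and 5(a) and the summability of $\sqrt J$. ∎

**Lemma 7.** In the limiting state,
$$\lim_{\varepsilon\downarrow0}\limsup_{K\to\infty}\mathbb P\big(\zeta_1<\infty,\ G_K(z,z)<\varepsilon\big)=0.$$

The proof is in Appendix B. Since $\langle G_K(z,z)\rangle=s(K)$, it follows that $s(K)$ is bounded below in probability on $\{\zeta_1<\infty\}$. On this event there are therefore infinitely many modes. We work on it for the rest of the section.

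### 3.2 A rotation that preserves a pseudofermion

Let $\xi$ be standard quaternion white noise on the even sites, and put $v=N^{-1/2}X\xi$. In the limit, $v=\sum_jv_j\xi_j/\zeta_j$ is a Gaussian vector with full support in $H_o$. At finite $L$, the conditional density of $v$ is proportional to $(\det W)^2\exp(-2N\sum|Wv|^2)$.

Choose a uniform even site $x$ and two of its neighbors $y_1,y_2$. We call these three sites a **wedge**. Put $b_i=w_{xy_i}v(y_i)$. Choose a Haar-random rotation $O$ of $\mathbb R^4$ that fixes $b_1+b_2$, and set
$$w'_{xy_i}=(Ob_i)\,v(y_i)^{-1}.$$
Then $W'v=Wv$. For fixed $v$, this move preserves Haar measure on the two links. If $b_1$ and $b_2$ are linearly independent over $\mathbb R$, both links change almost surely.

Up to a bounded factor, the move multiplies the joint density by
$$\Big|1+\sum_i(w'-w)_{xy_i}X(y_i,x)\Big|^{4n+4}.$$
The expression inside is affine in $O$ and equals one at $O=1$. By compactness in this finite-dimensional space of analytic functions, the probability that its modulus is below $\varepsilon$ tends to zero uniformly as $\varepsilon\to0$. Consequently, **events of vanishing probability before the rotation have vanishing probability after it**. The mirror construction is centered at an odd site and preserves $u=N^{-1/2}X^\dagger\xi$.

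Let $F$ be a function on the odd sites with tight norm, determined by the configuration and the pseudofermions. We also allow finite right-linear combinations of such functions, with tight coefficients that may depend on the wedge. Let $F'$ be built in the same way after the rotation, with the same coefficients.

**Lemma 8.** Suppose that $\|F-F'\|\to0$ in probability. Consider an event on which the smallest eigenvalue of $G_K$, restricted to the even sites of the wedge, is bounded below in probability as $K\to\infty$. On this event, in the limit, $(W'-W)\Pi F=0$ almost surely.

*Proof.* Put $\phi=(K/N)G_KF$ and $\phi'=(K/N)G'_KF$. The odd and even parts of $\phi$ have spectral multipliers $K^2/(\zeta^2+K^2)$ and $-K\zeta/(\zeta^2+K^2)$. In the double limit, $\phi$ therefore tends to $\Pi F$ at the odd sites of the wedge and to zero at the even sites.

By (2.3), replacing $F$ by $F'$ changes $\phi'(z)$ by at most $(KG'_K(z,z))^{1/2}\|F-F'\|$. The transfer property above then shows that $\phi'$ is tight at the odd sites and tends to zero at the even sites.

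Put $t=(D'-D)\phi'$, which is supported on the wedge. Its odd part tends to zero, and $\phi-\phi'=G_Kt$. The Hermitian part of $G_K$ is positive and preserves parity. The even part $t_e$ of $t$ therefore satisfies
$$t_e^\dagger G_Kt_e\le\operatorname{Re}t^\dagger(\phi-\phi')\longrightarrow0 .$$
So $t\to0$ on the stated event. The entries of $G_K$ on the wedge are tight by (2.4) and (2.7). Hence $\phi-\phi'\to0$ on the wedge, and $(D'-D)\phi\to0$. ∎

### 3.3 Gaussianity on each sublattice

**Proposition 9.** For almost every state there is a stationary nonnegative kernel $\sigma$ on each sublattice, with $\sigma(z,z)>0$, such that:

(a) For each finitely supported $a$, the law of $(a^\dagger v_j)_j$ under $\nu$, given $a^\dagger\sigma a$, is that of independent isotropic Gaussians with this variance. The same holds for $(a^\dagger u_j)_j$.

(b) Within each sublattice, $G_K-s(K)\sigma\to0$ entrywise in probability as $K\to\infty$.

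(c) With positive $\nu$-probability, $\sigma$ is positive definite on some pair of neighbors of a given site.

*Proof.* Let $F(y)$ be a bounded continuous function of finitely many values $v(y+z)$ of the pseudofermion. Then $F'=F$. Put $c(y)=v(y)^{-1}(\Pi F)(y)$, which is defined by Lemma 6.

We claim that $c(y_1)=c(y_2)$ on every wedge centered at an even site. This is immediate if the evaluations at $y_1$ and $y_2$ are proportional on $H_o$. Otherwise $(b_1,b_2)$ is a nondegenerate Gaussian, so both links change. By Lemmas 7 and 8, $v$ and $\Pi F$ then satisfy the same nontrivial linear relation at $y_1,y_2$, which proves the claim.

Thus $c$ is translation invariant, and (2.10) makes it constant. Full support and continuity give
$$\Pi F(v)\in v\mathbb H\qquad\text{for every nonzero }v\in H_o.\tag{3.2}$$

Now let $M(v)=\langle\varphi(v(y_1),\dots,v(y_k))\rangle$, with $\varphi$ in a countable dense subset of $C_c^1$. By stationarity, the gradient of $M$ has the form $\Pi F(v)$. By (3.2), $M$ is constant along $v\cos t+v'\sin t$ whenever $v,v'$ are quaternionically orthonormal. Any two unit vectors have a common orthogonal unit vector, so $M$ is constant on the unit sphere.

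The law of $\operatorname{Re}\sum_j(a^\dagger v_j)q_j$ therefore depends only on $\sum|q_j|^2$. Schoenberg's theorem [20] says that an infinite rotation-invariant sequence is a scale mixture of independent Gaussians. This proves (a), with
$$\sigma(y,y')=\lim_{k\to\infty}k^{-1}\sum_{j\le k}v_j(y)\bar v_j(y').$$
Lemma 6 gives $\sigma(z,z)>0$. Part (b) follows from $\sum_jp_j^2\le s(K)/K\to0$.

For (c), suppose that $\sigma$ has a unit null vector $a_0$ on a pair of odd sites. Take an $\varepsilon$-net of the unit sphere of $\mathbb H^2$. By (a) and a union bound, with probability tending to one,
$$|a^\dagger v_j|^2\le a^\dagger\sigma a/\varepsilon$$
throughout the net. At the net point nearest to $a_0$, the right side is $O(\varepsilon)$. Hence $a_0^\dagger v_j=0$ for all $j$. If this happened on every pair with a common neighbor, $v_1^{-1}v_2$ would be translation invariant, contradicting (2.10). ∎

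### 3.4 Decoupling of the two sublattices

Fix a link $(x,y)$ with $y=x+\hat1$, and fix any sequence $K_L\to\infty$.

**Proposition 10.** Let $\vartheta$ be a bounded Lipschitz function of finitely many links and of $G_{K_L}(y,x)$. In the limit,
$$\langle\bar u_j(x)\,\vartheta\,v_k(y)\rangle=0.\tag{3.3}$$
If $\vartheta$ is real, the real components of the modes at $x$ and $y$ satisfy
$$\langle\vartheta\,u_j^\alpha u_{j'}^{\alpha'}v_k^\gamma v_{k'}^{\gamma'}\rangle=\tfrac1{16}\,\delta_{jj'}\delta_{kk'}\delta_{\alpha\alpha'}\delta_{\gamma\gamma'}\,\langle\vartheta|u_1|^2|v_1|^2\rangle .\tag{3.4}$$

*Proof.* Allow $\vartheta$ to depend also on the value $u(x)$ of a pseudofermion, and regard it as a function on the odd sites. Use the rotation that preserves $u$, centered at an odd site $y$.

The difference $G'_{K_L}-G_{K_L}$ has bounded rank and operator norm at most $2N/K_L$. Its mean absolute entry on links is therefore $O(1/K_L)$. Hence $\|\vartheta-\vartheta'\|\to0$.

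Let $\mathcal E$ be the event that $\sigma$ is positive definite on the two even sites of the wedge. For each state, some choice of directions gives $\nu(\mathcal E)>0$. On $\mathcal E$ both links change, and Lemma 8 gives $(\Pi F)(y)=0$.

First take $F=\vartheta$. A nonzero element of $H_o$ vanishes almost nowhere, by Proposition 9(a). So $\Pi\vartheta=0$.

Next take two further pseudofermions $v^{(1)},v^{(2)}$, whose sources are held fixed during the rotation. Put $v=v^{(1)}+v^{(2)}q$, with $q$ chosen so that $v(y)=0$. This field is unchanged by the rotation, so Lemma 8 applies to $F=\vartheta v$. Write $\mathcal Av=\Pi(\vartheta v)$, and let $\ell$ be evaluation at $y$. On $\mathcal E$ we obtain
$$\ell(\mathcal Av^{(1)})=\ell(\mathcal Av^{(2)})\,\ell(v^{(2)})^{-1}\ell(v^{(1)}).$$
On the span of these four vectors, $\ell$ has an absolutely continuous law by Proposition 9(a). This rational identity therefore holds for all $\ell$ with $\ell(v^{(2)})\neq0$. Taking $\ell(v^{(1)})=0$ shows that $\mathcal Av^{(1)}\in v^{(1)}\mathbb H$.

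By continuity, $\mathcal A$ preserves every quaternionic line, so it is a real scalar:
$$\langle\bar v_k\vartheta v_{k'}\rangle=\delta_{kk'}\langle|v_1|^2\operatorname{Re}\vartheta\rangle.\tag{3.5}$$

Both conclusions extend to every $u\in H_e$ by continuity. Since the modes are in $L^4$, truncation extends them to $\vartheta$ that is linear or quadratic in finitely many $u_j(x)$. The first conclusion gives (3.3). The components of $\bar v_k\,e\,v_{k'}$, with $e\in\{1,\mathrm i,\mathrm j,\mathrm k\}$, span all real bilinear forms. Hence (3.5) and its mirror version give (3.4). ∎

## 4 Individual eigenvalue distributions

### 4.1 Loop equations

Let $\psi$ be smooth, odd and compactly supported, and write $\psi_j=\psi(\zeta_j)$. Let $\Phi$ be a bounded smooth function, with bounded derivatives, of finitely many sums $\sum_j\varphi(\zeta_j)$, where each $\varphi$ is smooth, even and compactly supported. Put
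$$A_{jk}=\frac{\zeta_j\psi_j-\zeta_k\psi_k}{\zeta_j^2-\zeta_k^2},\qquad B_{jk}=\frac{\zeta_k\psi_j-\zeta_j\psi_k}{\zeta_j^2-\zeta_k^2},$$
extended by continuity, and define
$$\mathcal L_\psi\Phi=\sum_j\psi_j\partial_j\Phi+\Phi\Big[\sum_j\psi'(\zeta_j)+(4n+3)\sum_j\frac{\psi_j}{\zeta_j}+4\sum_{j\ne k}A_{jk}\Big].$$

**Proposition 11.** In the limiting state, $\mathbb E\,\mathcal L_\psi\Phi=0$.

*Proof.* Choose a uniform link $(x,y)$ with $y=x+\hat1$. Let $\nabla$ differentiate along $w\mapsto e^{t\mathrm i}w$ on this link, and put $I_{jk}=\bar u_j(x)\,\mathrm iw\,v_k(y)$. Let $\Psi=\sum_j\varphi(\zeta_j)$ with $\varphi'=\psi$, and let $p$ be the Boltzmann weight. For a bounded smooth factor $\tau$, integration by parts gives
$$\mathbb E_0\big[\nabla(\tau\Phi)\nabla\Psi+\tau\Phi(\nabla^2\Psi+\nabla\log p\,\nabla\Psi)\big]=0.\tag{4.1}$$
Second-order perturbation theory gives
$$\nabla\Psi=\sum_j\psi_j\operatorname{Re}I_{jj},$$
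$$\nabla^2\Psi=\sum_{j,k}\big(A_{jk}|I_{jk}|^2+B_{jk}\operatorname{Re}(I_{jk}I_{kj})\big)-\sum_j\psi_j\operatorname{Re}(\bar u_jwv_j).$$
Also, $\nabla\log p$ is $4n\operatorname{Re}(\mathrm iwX(y,x))$ plus a polynomial in nearby links.

We separate the distant eigenvalues by writing
$$B_{jk}=B^K_{jk}-\psi_jh_K(\zeta_k)-\psi_kh_K(\zeta_j),\qquad X=G_K+(X-G_K).$$
Both $A_{jk}$ and $B^K_{jk}$ are $O_K\big((1+\zeta_j^2)^{-1}(1+\zeta_k^2)^{-1}\big)$. Their double sums, and the sum involving $X-G_K$, therefore have negligible tails. The remaining terms have the form
$$\sum_j\psi_j\operatorname{Re}(\bar u_j\vartheta_Kv_j),\tag{4.2}$$
where $\vartheta_K$ is a polynomial in nearby links and is affine in $G_K(y,x)$. All these terms are uniformly integrable by (2.4).

By (3.3) and truncation, the spatial average of (4.2) tends to zero along every sequence $K_L\to\infty$. It therefore vanishes in the double limit.

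Put $\kappa=\langle|u_1(x)|^2|v_1(y)|^2\rangle$, which is positive on $\{\zeta_1<\infty\}$. For $I_{jk}$, (3.4) gives
$$\langle|I_{jk}|^2\rangle=\kappa,\qquad\langle\operatorname{Re}(I_{jk}I_{kj})\rangle=-\tfrac\kappa2\delta_{jk},\qquad\langle\operatorname{Re}I_{jj}\operatorname{Re}I_{kk}\rangle=\tfrac\kappa4\delta_{jk}.$$
Moreover $A_{jj}-\frac12B_{jj}=\frac14(\psi'(\zeta_j)+3\psi_j/\zeta_j)$. With $\tau=1$, the double limit of (4.1) is thus $\mathbb E[\kappa\,\mathcal L_\psi\Phi]=0$.

It remains to remove $\kappa$. By (3.4),
$$\kappa\,s(K)^2=\langle G_K(x,x)G_K(y,y)\rangle .$$
Let $\chi$ be bounded and continuous. By (2.4) and Lemma 7, $\chi(\kappa)$ can be approximated in probability, uniformly for large $K$, by a fixed smooth function $\tau$ of two quantities. These are $s(K)$ and the spatial average of a $C_c^1$ function of $(G_K(x,x),G_K(y,y))$. By (2.3),
$$|\nabla\tau|\le CK^{-1}\big(G_K(x,x)G_K(y,y)\big)^{1/2}.$$
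So (4.1) gives $\mathbb E[\kappa\chi(\kappa)\mathcal L_\psi\Phi]=0$. Now let $\chi$ increase to $1/\kappa$, and use $|\mathcal L_\psi\Phi|\le Cs(1)^2$. ∎

### 4.2 Solution of the loop equations

**Proposition 12.** Suppose that a random ordered sequence in $(0,\infty]$ satisfies the loop equations and $\sup_{K\ge1}\mathbb E s(K)^2<\infty$. Then $\Sigma=\lim_{K\to\infty}2s(K)$ exists almost surely. Conditionally on $\Sigma$, and on the event $\Sigma>0$, the sequence $(\Sigma\zeta_j)$ has law $\mathsf P_0$.

*Proof.* *Density.* For $K'\ge K\ge1$ put $Y=s(K)^2-s(K')^2$. By cutoff and dominated convergence, we may take $\psi=h_K-h_{K'}$ and $\Phi=\tanh Y$. Then $\sum_{j,k}A_{jk}=Y$. The single sums are $O(s(K)/K)$, and the derivative term is $O((s(K)^2+s(K')^2)/K^2)$. Hence
$$\mathbb E[Y\tanh Y]\le C/K.$$
So $s(K)$ converges in probability, and almost surely along the squares. Monotonicity of $s(K)/K$ gives almost sure convergence along all $K$. On $\{\Sigma>0\}$, Karamata's Tauberian theorem yields $\zeta_j/j\to\pi/\Sigma$.

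*Simplicity.* Let $\Phi_0\ge0$ localize to configurations with an isolated cluster of exactly $k\ge2$ points. The mean $\bar\zeta$ and the variance $\omega$ of the cluster are smooth functions of admissible sums. Combine two loop equations to obtain the equation for the vector field $\sum(\zeta_i-\bar\zeta)\partial_i$ on the cluster. Test it against $\Phi_0\chi(\omega/\varepsilon)$, with $\chi$ compactly supported and $\chi(0)=1$. As $\varepsilon\to0$ this gives
$$(k-1)(2k+1)\,\mathbb E[\Phi_0;\ \omega=0]=0.$$
The points are therefore distinct.

*Conditional laws.* Near a simple configuration, $\psi$ can be concentrated at a single point. The equations then say that the law, divided by
$$\prod_{i\le k}\zeta_i^{4n+3}\prod_{i<j\le k}(\zeta_j^2-\zeta_i^2)^4\prod_{i\le k<j}(1-\zeta_i^2/\zeta_j^2)^4,\tag{4.3}$$
has vanishing distributional derivatives in $\zeta_1,\dots,\zeta_k$. So (4.3) is, up to normalization, their conditional density given $(\zeta_j)_{j>k}$. This remains true after conditioning on the tail variable $\Sigma$.

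*Uniqueness.* We have $\partial_i\partial_j\log|\zeta_i^2-\zeta_j^2|>0$, and the ordered chamber is closed under coordinatewise minima and maxima. The Holley–Preston inequality [21] therefore shows that the law (4.3) increases stochastically with the outer points. This law is also covariant under dilations.

Take two independent solutions $\zeta,\zeta'$ with the same $\Sigma$. With probability tending to one as $k\to\infty$, we have $\zeta_j\le(1+\varepsilon)\zeta'_j$ for all $j>k$. Thus $\zeta$ is stochastically dominated by $(1+\varepsilon)\zeta'$. Letting $\varepsilon\to0$ and exchanging the roles shows that the two laws coincide.

*Identification.* For (2.2) at $\mu=0$, integration by parts gives
$$\mathsf E\,\mathcal L_\psi\Phi=N^{-1}\mathsf E\Big[\Phi\sum_jr_j\psi(r_j)\Big].\tag{4.4}$$
Take $\psi=h_K$. The choice $\Phi=1$ bounds $\mathsf E s(K)^2$ and hence the tails, so $\mathsf P_0$ satisfies the hypotheses. The choice $\Phi=\tanh(4s(K)^2-1)$ shows that its scale is $\Sigma=1$. ∎

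Taking $\psi=1/r$ in (4.4) gives the sum rule [19]
$$(4n+2)\,\mathsf E_0\sum_jr_j^{-2}=1.\tag{4.5}$$
The choice $\Phi=\sum r_j^{-2}$ supplies the second moment needed to pass to the limit.

### 4.3 Dynamical masses

*Proof of Theorem 2.* By Lemma 7, $\Sigma>0$ almost surely on $\{\zeta_1<\infty\}$. Propositions 11 and 12 therefore identify the massless limit. Let $\varpi$ be the law of $\Sigma$.

Put $f=\lim_Lf_L$. By (2.5) and Fatou's lemma,
$$\mathbb E R_K\le\exp\big(2K(e^{f(m)}-1)/m\big).$$
On the other hand, $K^{-1}\log R_K\to2n\Sigma$ almost surely. So $\Sigma\le(e^{f(m)}-1)/(nm)$. Letting $m\downarrow0$ gives $\Sigma\le\Sigma_*$.

The massive measure is $\mathbb P_0$ reweighted by $\prod_{j,f}(1+K_f^2/\zeta_j^2)^2$. It remains to show that $R_K$ is uniformly integrable under $\mathbb P_0$ for fixed $K>0$. Equivalently, $R_K$ must be tight under $\mathbb P_{K/N}$. Since $\mathbb E_{K/N}[R_{2K}/R_K]\le e^{CK}$, the sum $s(K)$ is tight. We need only exclude $\zeta_1=0$ in a limit of $\mathbb P_{K/N}$.

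In such a limit, (2.10) still holds. On $\{\zeta_1=0\}$, use (2.4) with a valence mass tending to zero. It gives $u_1(x)v_1(y)=0$ on links, and on all pairs if $g\neq0$. For $g=0$ this contradicts the support argument in Lemma 6, which applies to every nonzero mode. For $g\ne0$ it contradicts (2.10).

The same reweighting relates $\mathsf P_\mu$ to $\mathsf P_0$. Indeed, the massive version of (4.4) bounds $\mathsf Es(K)^2$, and $\mathsf P_\mu$ has no point at zero [18]. ∎

## 5 Application: the fitted scale is the chiral condensate

*Proof of Theorem 1.* Put $T_L=(4n+2)\,\mathbb E_0\sum_j\zeta_j^{-2}$. By (2.7), (4.5) and Theorem 2, every subsequential limit of $T_L$ has the form
$$\int\Sigma^2\,\varpi(d\Sigma)\le\Sigma_*^2,\tag{5.1}$$
with equality only if $\varpi=\delta_{\Sigma_*}$. We therefore need a matching lower bound.

Below, $\varepsilon_k$ denotes errors that vanish as $L\to\infty$ and then $k\to\infty$, uniformly in $g$ and $m\le1$.

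At zero mass, $\mathbb E_0|G(z,0)|^2$ vanishes for even $z$, and its sum over $z$ is $N\,\mathbb E_0\sum_j\zeta_j^{-2}$. The Fourier transform of $J_k$ is nonnegative and bounded, its value at zero tends to $2$, and its $L^2$ norm tends to zero. Bounding the nonzero momenta by Lemma 5(b) gives
$$4\sum_yJ_k(y)C_{L,0}(y)\le T_L+\varepsilon_k.\tag{5.2}$$

At mass $m>0$, write $G(z,z)=s+\delta_z$ with $s=s(Nm)$. The field $\delta$ sums to zero on each sublattice. Lemma 5(b) gives
$$\mathbb E_m\delta_0^2\le C,\qquad \mathbb E_m\Big(\sum_yJ_k(y)\delta_y\Big)^2\le\varepsilon_k.$$
By translation invariance and $f_L'(m)=2n\,\mathbb E_ms$,
$$4\sum_yJ_k(y)C_{L,m}(y)\ge4\,\mathbb E_ms^2-\varepsilon_k\ge\big(f_L'(m)/n\big)^2-\varepsilon_k.\tag{5.3}$$

Subtract (5.2) from (5.3), average over the mass, and use Jensen's inequality:
$$\Big(\frac{f_L(m)}{nm}\Big)^2\le T_L+\varepsilon_k+\frac4m\int_0^m\sum_yJ_k(y)\big(C_{L,m'}(y)-C_{L,0}(y)\big)\,dm'.\tag{5.4}$$

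(a) Let $L\to\infty$, then $m\downarrow0$, then $k\to\infty$. The correlators are bounded, so (H) and Fatou's lemma give $\liminf_LT_L\ge\Sigma_*^2$. By (5.1), every subsequential limit has $\varpi=\delta_{\Sigma_*}$.

(b) By (2.8), the integrand in (5.4) equals $n^{-1}\partial_{g_k}f_L(m')$. Since $0\le f_L(m')\le Cm'$, its average over $g_k$ is $O(m/a_k)$. Average (5.4) over $g$ and take the same limits. This gives
$$\liminf_L\mathbb E_gT_L\ge\mathbb E_g\Sigma_*^2.$$
The $T_L$ are bounded, and $\limsup_LT_L\le\Sigma_*^2$ for every $g$. Hence $T_L\to\Sigma_*^2$ in probability. Every subsequence then has a further subsequence along which this convergence holds for almost every $g$. Along it, (5.1) and Theorem 2 give the claim. ∎

## 6 Conclusions and discussions

For two-color staggered QCD in $d\ge3$, with sea masses of order $1/V$, the only possible microscopic limits are scale mixtures of the massive chiral GSE. Under (H), or for typical weak four-fermion couplings, the scale is the thermodynamic condensate. If this is positive, the distribution function of the $k$th unfolded eigenvalue converges to the function $F_k$ computed in [1].

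The system simulated in [1] has $n=2$. Theorem 2 thus confirms the choice of four random matrix flavors made there. The unfolding constant of [1] is $\Sigma_*/2$ in our normalization, because of Kramers degeneracy.

We have not proved (H) for the standard action at any coupling. For that action, our unconditional results are Theorems 2 and 3. We also obtain no rate of convergence. The volume limit is taken at fixed lattice spacing, so the results do not decide whether the eight-flavor continuum theory is conformal.

## Appendix A: Reflection positivity

*Proof of Lemma 5.* Represent the determinants by Grassmann fields $\chi,\bar\chi$, and integrate out $\Xi$. Let $\theta$ be a reflection in two planes that bisect links. Let $\Theta$ be the antilinear, order-reversing map that reflects the gauge field and satisfies $\Theta\chi_z=\bar\chi_{\theta z}$ and $\Theta\bar\chi_z=\chi_{\theta z}$.

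Any two choices of staggered signs or fermion boundary signs differ by central factors. These can be absorbed into the links without changing the plaquettes. After gauge fixing the crossing links, we may therefore assume that $\Theta$ exchanges the actions of the two halves, and that $D_{z,\theta z}=1$ on crossing links with $z$ in the first half. Three kinds of terms couple the halves.

- A crossing plaquette contributes $\exp(\beta\operatorname{Re}U_e\bar U_{\theta e})$, which is a positive-definite kernel.
- A crossing link contributes $\exp(\bar\chi_z\Theta\bar\chi_z+\chi_z\Theta\chi_z)=\sum_I\chi_I\Theta\chi_I$, where $\chi_I$ runs over all Grassmann monomials at $z$.
- The four-fermion term is $J(y-x)\sum_aS^a_xS^a_y$, where the $S^a$ form a $\Theta$-real orthonormal basis of color-singlet bilinears. Its coupling across the planes is $J(\theta z'-z)$ times the indicator that $z,z'$ have equal parity. Both factors are positive-definite kernels on the half torus.

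The weight is thus a positive combination of terms $F\,\Theta F$, which is reflection positivity.

(a) Let $O$ be an even, $\Theta$-real, gauge-invariant single-site polynomial. The chessboard estimate [13] gives
$$\Big|\mathbb E_m\prod_{z\in T}O_z\Big|\le\Big(\mathbb E_m\prod_zO_z\Big)^{|T|/V}.$$
At zero sea mass, the choice $O=e^{m\bar\chi\chi}$ gives the last assertion of (a).

The unnormalized integrals are at most $C^V$, because the sum of absolute coefficients is a submultiplicative norm. Also $Z_L(m)\ge Z_L(0)\ge C^{-V}$. To see this, integrate successively over the links of a perfect matching and use $\int|b+w|^{4n}dw\ge1$. Hence $f_L(1)\le C$, and two-point functions are bounded.

For one flavor, put $M=\bar\chi\chi$ and $\mathcal B=\chi^1\chi^2+\bar\chi^2\bar\chi^1$. At fixed $W$, Wick's rule gives the contractions
$$\mathcal B_z\mathcal B_{z'}\mapsto2|G(z,z')|^2,\qquad M_zM_{z'}\mapsto4G(z,z)G(z',z')\mp2|G(z,z')|^2,\tag{A.1}$$
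with the upper sign for equal parity. This bounds $C_{L,m}$.

(b) Let $S$ be $M$ or $\mathcal B$. The crossing-link kernel is the identity matrix in the monomial basis. It therefore stays positive after multiplication by $e^{-cS\Theta S}$, for some $c=c(n)>0$.

For a real field $h$, consider
$$\mathcal Z(h)=\mathbb E_m\exp\Big(-\frac c2\sum_{\text{links}}\big[(\nabla S-\nabla h)^2-(\nabla S)^2\big]\Big).$$
Apart from single-site factors, each crossing link carries this positive kernel times $e^{c(S-h)_z(S-h)_{\theta z}}$. The Cauchy–Schwarz inequality gives $|\mathcal Z(h)|^2\le\mathcal Z(h^+)\mathcal Z(h^-)$, where $h^\pm$ are the two reflected fields.

As in [12], choose a maximizer of $|\mathcal Z|$ with the fewest nonzero gradients. The inequality forces it to be constant. Thus, for $q$ with zero sum,
$$\mathbb E_m\,e^{\sum_zq_zS_z}\le e^{\|q\|_{-1}^2/2c}.\tag{A.2}$$
Expanding to second order and using (A.1) proves (b). ∎

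## Appendix B: Lower bound on the local density

*Proof of Lemma 7.* We show that a small $G_K(x,x)$ makes the value of $X$ on a link at $x$ insensitive to distant links. Lemma 6 forbids this.

We may take $K$ to be an integer. Sample $K$ uniform links $e=(x_e,y_e)$ in direction $1$. With probability tending to one, no two of them share a site or a plaquette. Let $X_S=(X(y_e,x_{e'}))_{e,e'}$. For new link values $\tilde w_e$, put $\delta=\operatorname{diag}(\tilde w_e-w_e)$ and
$$F(\tilde w)=\det(1+X_S\delta)^n .$$
The conditional law of the sampled links is proportional to $F^2$ times a product probability measure, whose factors have densities bounded above and below.

Regard $F$ as a vector in the tensor product of the spaces of polynomials of degree at most $2n$, with the $L^2$ norm of that product measure. Since $F(w)=1$, we have $\|F\|\ge C^{-K}$. The vector $F/\|F\|$ depends only on the unsampled variables.

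Let $\rho=\operatorname{diag}G_K(y_e,x_e)$ and $Y=X_S-\rho$. Let $Q_e$ be the projection, in the factor $e$, onto the orthogonal complement of $|1+\rho_e\delta_e|^{2n}$. Call $e$ *small* if $G_K(x_e,x_e)\le M^{-2}$, where $M>1$ will be chosen later.

Let $E$ be diagonal, with entry $t\in\mathbb C$ on small links and $1$ on the others. Put
$$F_t=\det\big(1+(\rho+YE)\delta\big)^n,$$
so that $F_1=F$. If the entry of $E$ at $e$ is zero, then $|1+\rho_e\delta_e|^{2n}$ factors out and carries all dependence on $\tilde w_e$. Let $T$ be a set of small links and $Q_T=\prod_{e\in T}Q_e$. Then $Q_TF_t$ vanishes to order $|T|$ at $t=0$, and the Schwarz lemma gives
$$\|Q_TF\|\le M^{-|T|}\max_{|t|=M}\|F_t\|.\tag{B.1}$$

We claim that, with $C$ independent of $M$,
$$\mathbb E_0\log^+\max_{|t|=M}\|F_t\|\le CK.\tag{B.2}$$
The function $A\mapsto\log\det(1+2|A|)$ is subadditive, by Rotfel'd's inequality [22], and it bounds $\log|\det(1+A\delta)|$. The contribution of $\rho$ has mean $O(K)$ by (2.4). Write $Y=Y^0+Y^1Y^2$, where $Y^0$ is the off-diagonal part of $(G_K(y_e,x_{e'}))$ and
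$$Y^1_{ej}=\frac{K^{3/2}\,v_j(y_e)}{\zeta_j(\zeta_j^2+K^2)^{1/2}},\qquad Y^2_{je}=p_j^{1/2}\,\bar u_j(x_e).$$
By (2.3) and the independence of the sampled positions,
$$\mathbb E_0\big(\|Y^0E\|_{\rm HS}^2+\|Y^2E\|_{\rm HS}^2\big)\le CK\,\mathbb E_0\big[|E_e|^2G_K(x_e,x_e)\big]\le CK.$$
By the inequalities of Hadamard and Jensen, and by (2.6),
$$\mathbb E_0\log\det(1+Y^{1\dagger}Y^1)\le C\,\mathbb E_0\log R_K\le CK.$$
Horn's inequality for the singular values of a product [22] bounds the contribution of $Y^1Y^2E$ by these two estimates. This proves (B.2).

Fix $\alpha>0$. By (B.1) and (B.2), with probability at least $1-\alpha$,
$$\sum_{T\text{ small},\ |T|=\lceil\alpha K\rceil}\frac{\|Q_TF\|^2}{\|F\|^2}\le e^{CK/\alpha}M^{-2\alpha K}.$$
Choose $M=M(\alpha)$ so that the right side tends to zero. The $Q_e$ are commuting projections, and the sampled links are exchangeable. For $L\to\infty$ and $K$ large it follows that
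$$\mathbb E_0\big[\mathbf 1_{\{e\text{ small}\}}\,\pi_e\big]\le3\alpha.\tag{B.3}$$
Here $\pi_e$ is the minimum of $\|QF\|^2/\|F\|^2$ over all corank-one projections $Q$ in the factor $e$. It depends only on the unsampled variables.

Given all other links, $F$ as a function of $\tilde w_e$ spans the line
$$\ell_e=\mathbb R\,\big|1+X(y_e,x_e)(\tilde w_e-w_e)\big|^{2n}.$$
Thus $\pi_e$ is the least conditional mean of $\sin^2\angle(\ell_e,\ell)$ over lines $\ell$.

Resample a second link $e'$ from its conditional law, and call the new line $\ell_e^*$. The conditional mean of $\sin^2\angle(\ell_e,\ell_e^*)$ is at most $4\pi_e$. Up to constants, the angle may be measured in the Haar norm. Splitting according to whether $\pi_e>\sqrt\alpha$, we obtain from (B.3)
$$\mathbb P_0\big(e\text{ small},\ \angle(\ell_e,\ell_e^*)>\eta\big)\le C\sqrt\alpha/\eta^2\qquad(0<\eta<1).\tag{B.4}$$

With $\delta'$ the increment of the second link, the resampling changes $X(y_e,x_e)$ by
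$$-X(y_e,x_{e'})\,\delta'\,\big(1+X(y_{e'},x_{e'})\delta'\big)^{-1}X(y_{e'},x_e).$$
In the limit, on $\{\zeta_1<\infty\}$, this change has no conditional atoms, by Lemmas 4 and 6. The line spanned by $|b+\tilde w|^{2n}$ determines $b$ up to the inversion $b\mapsto b/|b|^2$. So $\ell_e\ne\ell_e^*$ almost surely on this event. The law of this pair does not depend on $K$. Letting $\alpha\to0$ and then $\eta\to0$ in (B.4) proves the lemma. ∎

## Appendix C: Infinite gauge coupling

*Proof of Theorem 3.* We apply the method of [8] conditionally on the event $\mathcal N=\{\zeta_1=\infty\}$. Suppose that $\mathcal N$ has positive probability, and record the local entries of $X$ in the state.

For $n=1$ and $\beta=0$, Haar integration projects the crossing kernel onto color singlets. The result is
$$1+\sum_{a=1}^3S^a\Theta S^a+t\,\Theta t,$$
where $S^3=M/\sqrt2$, $t=(S^3)^2$, and $S^3S^a=0$ for $a\neq3$. Multiplication by $e^{-S^3\Theta S^3}$ leaves
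$$1+S^1\Theta S^1+S^2\Theta S^2+\tfrac12t\,\Theta t,$$
which is positive. So (A.2) holds for $S^3$ with $c=1$.

Let $h$ be finitely supported. Take $q$ to be the sum of $2k$ independent uniform even translates of $h$, with alternating signs. As $L\to\infty$, we have $\|q\|_{-1}^2\to2k\,(h,\mathcal Gh)$, where $\mathcal G$ is the Green function of $\mathbb Z^4$.

At fixed $W$, the left side of (A.2) is $\det(1+D^{-1}q/\sqrt2)\ge0$. On $\mathcal N$, the entries of $X$ between different translates vanish in the limit. The determinant then factorizes, and each factor is even in $h$. Use Fatou's lemma and let $k\to\infty$:
$$\big\langle\det(1+D^{-1}h/\sqrt2)\big\rangle\le e^{(h,\mathcal Gh)/2}\quad\text{almost surely on }\mathcal N.$$

Let $\Gamma(z)$ be the symmetrization in $\pm z$ of $\mathbb E[\langle|X(z,0)|^2\rangle\mid\mathcal N]$, and set $\Gamma=0$ on even sites. Expanding to second order shows that $\mathcal G-\Gamma$ is positive definite. In particular $\Gamma$ is bounded.

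Put $\gamma(p)=\frac14\sum_i\cos p_i$. As measures, $\hat\Gamma\le1/(8(1-\gamma))$. Moreover $\hat\Gamma$ changes sign under $p\mapsto p+(\pi,\pi,\pi,\pi)$. The nearest-neighbor average $\bar\Gamma$ therefore satisfies
$$\bar\Gamma\le\frac14\int\frac{\gamma_+}{1-\gamma}=\frac14\Big(\int\frac{\gamma}{1-\gamma}+\frac12\int\frac{|\gamma|}{1+|\gamma|}\Big),$$
with integrals taken over the normalized Brillouin zone.

The first integral in the bracket is $0.23947\ldots$ [24]. The tabulated moments of the four-step planar walk [23] give $\int|\gamma|=0.28633\ldots$ and $\int|\gamma|^3=0.06711\ldots$, and $\int\gamma^2=1/8$. For $t\ge0$,
$$\frac t{1+t}\le\frac{t^3-2.4t^2+3.09t+0.01}{3.24},$$
since the difference is $(t-\frac15)^2(t-\frac12)^2/(3.24(1+t))$. Hence
$$\bar\Gamma<0.0855.\tag{C.1}$$

For the lower bound, note that by interlacing $\mathcal N$ is unaffected by changing one entry of $W$. On a link we have $X=(b+w)^{-1}$. Given $b$ and $\mathcal N$, the variable $w$ has density
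$$\frac{|b+w|^4}{1+3|b|^2+|b|^4}.$$
Up to this denominator, the means of $|X|^2$, $|X|^4$ and $\operatorname{Re}(wX)$ are $1+|b|^2$, $1$ and $1+\frac32|b|^2$. So $|X|^2$ has the same mean as $\frac23\operatorname{Re}(wX)+\frac13|X|^4$.

The identity $\sum_yW_{xy}X(y,x)=1$, Lemma 4 and the boundedness of $\Gamma$ now give
$$\bar\Gamma\ge\tfrac1{12}+\tfrac13\bar\Gamma^2-C\sum_z\sqrt{J(z)} .$$
For $g=0$ this forces $\bar\Gamma\ge(3-\sqrt8)/2>0.0857$, contradicting (C.1). The contradiction persists when $\sum\sqrt J$ is small, which is the hypothesis on $g$.

Thus $\varpi(\{0\})=0$. Eigenvalue ratios do not depend on $\Sigma>0$, so all their subsequential limits coincide. ∎
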